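# A Short Proof of the GMM Asymptotics for Peer Effects under Conditional Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng (2026) estimates endogenous and contextual peer effects by GMM when peer groups are formed at random within urns. We give a short proof that the estimator is consistent and asymptotically normal and that its bias-corrected variance estimator is consistent. An exact factorization of the moment function reduces identification, root-$n$ consistency, and the rank of the Jacobian to one inequality. Writing the quadratic moment in terms of two leave-one-out averages reduces its limit distribution to Lyapunov's theorem for independent summands. The proof covers every configuration of urns and groups that the original theorems allow. It needs only bounded fourth moments, whereas the original result on variance estimation needs eighth moments.

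Keywords: Peer effects; Conditional random assignment; Quadratic moments; Heteroskedasticity; Generalized method of moments.

## 1 Introduction

Roommates, classmates, and competitors are frequently allocated to peer groups by lottery within selection pools, or urns (Sacerdote, 2001; Guryan et al., 2009). For such data, Zeng (2026) proposes a GMM estimator of the linear-in-means model. It combines linear and quadratic moments in the manner of Kelejian and Prucha (2010) and Lin and Lee (2010), and it takes its quadratic moment from Jochmans (2023). Zeng proves consistency, asymptotic normality, and consistency of a bias-corrected variance estimator. The results allow unknown heteroskedasticity and any mixture of small and large urns.

To our knowledge, Zeng's is the only proof of these results. It obtains consistency from uniform convergence of the criterion and a Schur-complement analysis that treats two possible ranks of the regressors separately. Normality then requires a second uniform convergence argument, a separate rank argument for the Jacobian, and the central limit theorem for linear-quadratic forms of Kelejian and Prucha (2001, 2010). The variance estimator is handled by splitting its error into three parts and evaluating six cross moments. We simplify all three steps.

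Our first contribution is to replace the identification and rank arguments by one inequality. Since the sample moment is quadratic in the parameter, it factors exactly as $h_n(\theta)=h_n(\theta_0)+S_n(\theta)(\theta-\theta_0)$. We bound the smallest singular value of $S_n(\theta)$ away from zero on the whole parameter space, without distinguishing the two ranks. Root-$n$ consistency follows in one line, and the rank of the Jacobian is the case $\theta=\theta_0$. No limiting criterion function is needed.

Our second contribution is to dispense with limit theory for quadratic forms. The matrix of the quadratic moment equals the leave-one-out average over the group minus the leave-one-out average over the urn. Each group and each urn therefore contributes one term whose variance is bounded regardless of its size. Large groups and urns are few, so their terms can be deleted. What remains is a sum of independent variables.

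Our third contribution concerns variance estimation. Each estimated variance equals the squared innovation plus a small combination of products of distinct innovations. Orthogonality of these products replaces the six cross moments. The same representation shows that fourth moments suffice.

Methodologically, we use several familiar devices. The inequality that delivers the rate appears in local form in Pakes and Pollard (1989), and global rank conditions for GMM are studied by Forneron and Zhong (2023). The two-eigenvalue structure of group interactions is exploited by Lee (2007) and Kuersteiner et al. (2023). Discarding negligible terms to leave independent blocks goes back to Bernstein (1927), and fourth-moment limit theorems for zero-diagonal forms are well known (de Jong, 1987; Kline et al., 2020). The individual variance estimates are those of Hartley et al. (1969) and Rao (1970), and our representation of them is a Hoeffding (1948) decomposition. Lemma B.2 below, its closing algebra, and the positivity of the scalar $\kappa_n$ in Appendix B.1 are due to Zeng (2026). We prove them again, so that no result of that paper is assumed.

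Section 2 states the model and the theorems, and Section 3 concludes. Appendix A collects preliminary facts, and Appendix B proves the theorems.

## 2 Model and Estimation

### 2.1 Model and Moment Conditions

The model and all estimators in this section are those of Zeng (2026). There are $n$ individuals in $R$ urns. Urn $r$ has $n_r$ members, divided into $G_r$ groups of sizes $m_{gr}$, and $G=\sum_rG_r$. Write $I$, $J$, and $\mathbf 1$ for the identity matrix, the matrix of ones, and the vector of ones, with subscripts indicating the group or urn. Define

$$W_{gr}=\frac{J_{gr}-I_{gr}}{m_{gr}-1},\qquad W_r=\operatorname{diag}_g\{W_{gr}\},\qquad I_r^*=I_r-\frac{J_r}{n_r},\qquad A_r=W_r+\frac{I_r}{n_r-1}.$$

Outcomes in urn $r$ satisfy

$$Y_r=\alpha_r\mathbf 1_r+\lambda_0W_rY_r+X_r\beta_0+\epsilon_r,\tag{1}$$

where $\alpha_r$ is a fixed effect and the $k_x$ columns of $X_r$ may include peer averages of covariates. Dropping the subscript $r$ means stacking data across urns, or forming the block-diagonal matrix in the case of $n_r\times n_r$ matrices.

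Let $H$ be an $n\times k_h$ matrix of instruments, with $k_x$ and $k_h$ fixed. The group structure, $X$, and $H$ are nonstochastic, and all arrays may change with $n$. The model without covariates is the case $k_x=k_h=0$, in which empty blocks are ignored.

For $\theta=(\lambda,\beta')'$, set

$$\epsilon^*(\theta)=I^*(Y-\lambda WY-X\beta),\qquad h_n(\theta)=\frac1n\begin{pmatrix}\epsilon^*(\theta)'A\,\epsilon^*(\theta)\\ H'\epsilon^*(\theta)\end{pmatrix}.\tag{2}$$

The estimator $\hat\theta$ minimizes $h_n(\theta)'\Xi_nh_n(\theta)$ over $\Theta$, where $\Xi_n$ is symmetric and positive definite. We also write $A^*=I^*AI^*$, $H^*=I^*H$, $B(\lambda)=W(I-\lambda W)^{-1}$, $B=B(\lambda_0)$, and $\tilde X=[BX\beta_0,X]$.

**Assumption 1.** Every urn has $G_r\ge2$, every group has $m_{gr}\ge2$, and $n/G\le C_m<\infty$.

**Assumption 2.** The innovations $\epsilon_1,\dots,\epsilon_n$ are independent, with mean zero, variances $\sigma_i^2\ge c_\sigma>0$, and $\sup_{n,i}\operatorname{E}\epsilon_i^4<\infty$.

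**Assumption 3.** The set $\Theta=\Lambda\times\mathcal B$ is compact, $\Lambda\subset(-1,1)$, and $\theta_0$ is an interior point of $\Theta$.

**Assumption 4.** If $k_x>0$, the following conditions hold.

(i) The columns of $H$ include those of $I^*X$, and the entries of $H$ are uniformly bounded. The eigenvalues of $X'I^*X/n$ and $H'I^*H/n$ are bounded away from zero.

(ii) The limits $Q_{H\tilde X}=\lim H'I^*\tilde X/n$ and $Q_{\tilde X\tilde X}=\lim\tilde X'I^*\tilde X/n$ exist and have equal rank.

**Assumption 5.** $\Xi_n\xrightarrow{p}\bar\Xi$, a finite positive definite matrix.

These are Zeng's assumptions with two relaxations. We require moments of order $4$ instead of $4+c_\epsilon$, and we do not require $\operatorname{E}h_n(\theta)$ to converge.

### 2.2 Asymptotic Properties of the GMM Estimator

**Theorem 2.1 (Consistency).** *Under Assumptions 1–5, $\hat\theta-\theta_0=O_p(n^{-1/2})$. In particular, $\hat\theta\xrightarrow{p}\theta_0$.*

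The proof is in Appendix B.1. To describe the limit distribution, let $\varsigma=(\sigma_1^2,\dots,\sigma_n^2)'$, $\Omega=\operatorname{diag}(\varsigma)$, and

$$V_n=\frac1n\begin{pmatrix}2\operatorname{tr}(A^*\Omega A^*\Omega)&0\\0&H^{*\prime}\Omega H^*\end{pmatrix},\qquad D_n=-\frac1n\begin{pmatrix}2\operatorname{tr}(A^*B\Omega)&0\\H'I^*BX\beta_0&H'I^*X\end{pmatrix}.$$

**Theorem 2.2 (Asymptotic Normality).** *Let Assumptions 1–5 hold, and let $V_n\to\bar V$ and $D_n\to\bar D$. Then $\bar V$ is positive definite, $\bar D$ has full column rank, $\bar D_{11}<0$, and*

$$\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma_\theta),\qquad\Sigma_\theta=(\bar D'\bar\Xi\bar D)^{-1}\bar D'\bar\Xi\bar V\bar\Xi\bar D(\bar D'\bar\Xi\bar D)^{-1}.$$

The proof is in Appendix B.2. These two theorems contain Theorems 2.2 and 2.3 of Zeng (2026). With $k_x=k_h=0$ and $\Xi_n=1$, they also contain Theorem 2.1 of that paper.

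### 2.3 Estimation of the Variance-Covariance Matrix

Let $\odot$ denote the entrywise product. The individual variances are estimated by

$$\hat\varsigma=P\big(\epsilon^*(\hat\theta)\odot\epsilon^*(\hat\theta)\big),\qquad P_r=\frac{n_r}{n_r-2}\Big[I_r-\frac{J_r}{n_r(n_r-1)}\Big],\qquad\hat\Omega=\operatorname{diag}(\hat\varsigma).$$

Products of these estimates need a further correction. Fix an urn, write $N=n_r\ge4$, and for a member $j$ of group $g$ let

$$d_j=\frac1{m_{gr}-1}-\frac1{N-1}\in(0,1).$$

Let $\tau$ be the sum of the $d_j$ over the urn, and put $a=(N-2)^2+4$ and $b=(N-2)^2(N-1)+4$. Let $K_r=A_r^*\odot A_r^*$, and let $T_r$ have zero diagonal and off-diagonal entries $d_j+d_k-\tau/[2(N-1)]$. In this notation, the correction matrix in equation (16) of Zeng (2026) is

$$A_r^\dagger=\frac{(N-2)^2}{a}\left[K_r+\frac4b\left\{T_r+\frac{(3N-4)\tau}{N(N-1)(N-2)(N-3)}(J_r-I_r)\right\}\right].\tag{3}$$

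Define

$$\hat V=\frac1n\begin{pmatrix}2\hat\varsigma'A^\dagger\hat\varsigma&0\\0&H^{*\prime}\hat\Omega H^*\end{pmatrix},\qquad\hat D=-\frac1n\begin{pmatrix}2\operatorname{tr}(A^*B(\hat\lambda)\hat\Omega)&0\\H'I^*B(\hat\lambda)X\hat\beta&H'I^*X\end{pmatrix},$$

and obtain $\hat\Sigma_\theta$ by substituting $(\hat D,\hat V,\Xi_n)$ for $(\bar D,\bar V,\bar\Xi)$ in $\Sigma_\theta$.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, $\hat V\xrightarrow{p}\bar V$, $\hat D\xrightarrow{p}\bar D$, and $\hat\Sigma_\theta\xrightarrow{p}\Sigma_\theta$.*

The proof is in Appendix B.3. This is Theorem 2.4 of Zeng (2026) without its assumption of bounded eighth moments.

## 3 Conclusion

The asymptotic theory of Zeng's estimator follows from three identities: the representation (4) of the quadratic moment, the factorization (9) of the moment function, and the expansion (13) of the variance estimates. The argument needs no restriction on how groups and urns grow beyond Assumption 1. It also justifies Zeng's Wald tests, including the test of random assignment, under bounded fourth moments.

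---

# Appendix

## A Preliminaries

Assumptions 1–5 are in force throughout. The letters $c$ and $C$ denote positive constants that may change between occurrences but do not depend on $n$, $\theta$, or any index. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $e_j$ for a coordinate vector. We also put $\delta=\theta-\theta_0$, $\hat\delta=\hat\theta-\theta_0$, and $\epsilon^*=I^*\epsilon$.

### A.1 Leave-One-Out Matrices

Let $U_r=(J_r-I_r)/(n_r-1)$ be the leave-one-out average over urn $r$. Since $W_rJ_r=J_rW_r=J_r$, the matrices $W$, $U$, and $I^*$ commute, and multiplying out $A_rI_r^*$ gives

$$A^*=W-U.\tag{4}$$

Thus $A^*$ has zero diagonal, and $A^*_{ij}=d_i$ whenever $j$ is a peer of $i$. Because $A_r^*J_r=0$, the matrix $A_r^*U_r=-A_r^*/(n_r-1)$ also has zero diagonal. Hence

$$\sum_j(A^*_{ij})^2=(A^*W)_{ii}=d_i.\tag{5}$$

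The sum of the $d_i$ over urn $r$ is $\sum_g\frac{m_{gr}}{m_{gr}-1}-\frac{n_r}{n_r-1}\ge(G_r-1)\frac{n_r}{n_r-1}\ge\frac{G_r}2$. Therefore

$$\frac1n\sum_{i=1}^nd_i\ge\frac1{2C_m}.\tag{6}$$

**Lemma A.1.** *If $\psi$ is a function on $[-1,1]$ with derivative at least $c_\psi>0$, then $\operatorname{tr}(A^*\psi(W)\Omega)/n\ge c_\psi c_\sigma/(2C_m)$.*

*Proof.* The symmetric matrix $W_{gr}$ has only the eigenvalues $1$ and $-1/(m_{gr}-1)$. Hence $\psi(W_{gr})=pI_{gr}+sW_{gr}$, where $p+sx$ is the chord of $\psi$ between these two points, and $s\ge c_\psi$. For $i$ in this group, (5) gives $(A^*\psi(W))_{ii}=sd_i\ge c_\psi d_i$. Now apply (6). ∎

### A.2 Uniform Boundedness

Following the usual terminology, call a nonstochastic array UB if its entries are uniformly bounded. Call a symmetric matrix UBRC if its absolute row sums are uniformly bounded. An $n\times n$ UBRC matrix has bounded spectral norm, and its squared entries sum to at most $Cn$. Multiplication by such a matrix preserves bounded entries and, by Minkowski's inequality, bounded fourth moments.

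The matrices $I^*$, $A^*$, and $B(\lambda)=\sum_{k\ge0}\lambda^kW^{k+1}$ commute. They and their products are UBRC, uniformly over $\Lambda$. The matrix $P$ is also UBRC.

Let $Z=I^*[WY,X]$. By (1), $I^*WY=BI^*(X\beta_0+\epsilon)$, so

$$\epsilon^*(\theta)=I^*(\epsilon-Z\delta),\qquad Z=\bar Z+I^*B\epsilon\,e_1',\qquad\bar Z=I^*\tilde X=[BI^*X\beta_0,\;I^*X].\tag{7}$$

Thus $\bar Z$ and $H^*$ are UB, and the entries of $Z$ and $\epsilon^*$ have bounded fourth moments.

### A.3 Limit Theorems for Linear-Quadratic Forms

We use two classical results on independent mean-zero random variables $\xi_l$, which may form a triangular array.

* **Lyapunov's theorem** (Billingsley, 1995, Theorem 27.3). If $n^{-1}\sum_l\operatorname{E}\xi_l^2\to s^2>0$ and $n^{-2}\sum_l\operatorname{E}\xi_l^4\to0$, then $n^{-1/2}\sum_l\xi_l\xrightarrow{d}N(0,s^2)$.
* **The von Bahr–Esseen inequality** (von Bahr and Esseen, 1965, Theorem 2). For $1\le p\le2$, $\operatorname{E}|\sum_l\xi_l|^p\le2\sum_l\operatorname{E}|\xi_l|^p$.

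Let $x$ have independent, mean-zero, square-integrable entries. The variables $x_i$ and $x_jx_k$ ($j<k$) are mutually orthogonal. Hence, for a symmetric $M$ with zero diagonal,

$$\operatorname{E}(x'Mx+f'x)^2=2\sum_{j,k}M_{jk}^2\operatorname{E}x_j^2\operatorname{E}x_k^2+\sum_jf_j^2\operatorname{E}x_j^2.\tag{8}$$

It follows that $\operatorname{Var}(\epsilon'M\epsilon+f'\epsilon)\le Cn$ for every UBRC $M$ and UB $f$, since the diagonal part $\sum_iM_{ii}\epsilon_i^2$ also has variance at most $Cn$. It follows as well that $\sqrt nh_n(\theta_0)=n^{-1/2}(\epsilon'A^*\epsilon,\ \epsilon'H^*)'$ has mean zero and variance $V_n=O(1)$.

**Lemma A.2.** *If $V_n\to\bar V$, then $\bar V$ is positive definite and $\sqrt nh_n(\theta_0)\xrightarrow{d}N(0,\bar V)$.*

*Proof.* By (5) and (6), the first entry of $V_n$ is at least $c_\sigma^2/C_m$. The other diagonal block dominates $c_\sigma H'I^*H/n$. Thus $\bar V$ is positive definite.

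Fix $\gamma=(\gamma_1,\gamma_2')'\ne0$ and let $f=H^*\gamma_2$. By (4),

$$n\gamma'h_n(\theta_0)=\gamma_1\sum_{g,r}\epsilon_{gr}'W_{gr}\epsilon_{gr}-\gamma_1\sum_r\epsilon_r'U_r\epsilon_r+\sum_if_i\epsilon_i.$$

The squared entries of a $k\times k$ leave-one-out matrix sum to $k/(k-1)\le2$. By (8), each quadratic term therefore has variance at most $C$, and it has mean zero.

Call a group or urn *large* if it has more than $L=n^{1/4}$ members. Delete the $W_{gr}$ term of every large group and the $U_r$ term of every large urn. There are at most $n/L$ terms of each kind, and terms of the same kind are independent. The deleted part thus has second moment at most $Cn/L=o(n)$.

Partition the sample into cells of three types: urns that are not large, groups that are not large but lie in large urns, and single members of large groups. Cell $l$ has size $k_l\le L$, and each remaining term involves only one cell. The remainder is therefore a sum of independent mean-zero variables $\xi_l$, one per cell, with $n^{-1}\sum_l\operatorname{E}\xi_l^2\to\gamma'\bar V\gamma$.

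Each $\xi_l$ is a linear combination of variables $\epsilon_i$ and $\epsilon_j\epsilon_k$ ($j\ne k$), whose fourth moments are bounded by independence. Its absolute coefficients sum to at most $Ck_l$. Hence $\|\xi_l\|_4\le Ck_l$, and

$$n^{-2}\sum_l\operatorname{E}\xi_l^4\le Cn^{-2}L^3\sum_lk_l=Cn^{-1/4}\to0.$$

Lyapunov's theorem and the Cramér–Wold device complete the proof. ∎

## B Proofs

### B.1 Proof of Theorem 2.1: Consistency

Substituting (7) into (2) gives the exact factorization

$$h_n(\theta)=h_n(\theta_0)+S_n(\theta)\delta,\qquad S_n(\theta)=-\frac1n\begin{pmatrix}2\epsilon'A^*Z-\delta'Z'A^*Z\\H'Z\end{pmatrix}.\tag{9}$$

Each entry of $\epsilon'A^*Z$, $Z'A^*Z$, and $H'Z$ is an $O(n)$ constant plus a form $\epsilon'M\epsilon+f'\epsilon$, with $M$ UBRC and $f$ UB. Its mean and variance are thus $O(n)$. These three arrays do not involve $\theta$, and $\Theta$ is bounded. Hence $\bar S_n(\theta)=\operatorname{E}S_n(\theta)$ is uniformly bounded, and

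$$\sup_{\theta\in\Theta}\|S_n(\theta)-\bar S_n(\theta)\|=O_p(n^{-1/2}).\tag{10}$$

By (7),

$$\bar S_n(\theta)=-\begin{pmatrix}\kappa_n(\lambda)e_1'-\delta'\bar Z'A^*\bar Z/n\\H'\bar Z/n\end{pmatrix},\qquad\kappa_n(\lambda)=\frac1n\operatorname{tr}\big(A^*[2B-(\lambda-\lambda_0)B^2]\Omega\big).\tag{11}$$

The matrix in square brackets is $\psi(W)$, where, for $|x|\le1$,

$$\psi(x)=\frac{2x}{1-\lambda_0x}-\frac{(\lambda-\lambda_0)x^2}{(1-\lambda_0x)^2},\qquad\frac{d\psi}{dx}=\frac{2(1-\lambda x)}{(1-\lambda_0x)^3}\ge\frac{1-|\lambda|}4.$$

Lemma A.1 therefore gives $\kappa_n(\lambda)\ge c$ for all $\lambda\in\Lambda$.

**Lemma B.1.** *For all large $n$, $\|\bar S_n(\theta)v\|\ge c\|v\|$ for every $\theta\in\Theta$ and every $v\in\mathbb R^{k_x+1}$.*

*Proof.* When $k_x=0$, this is the bound on $\kappa_n$, so let $k_x>0$. The equation $Q_{\tilde X\tilde X}v=0$ is equivalent to $\|\bar Zv\|=o(\sqrt n)$, which implies $Q_{H\tilde X}v=0$ by the Cauchy–Schwarz inequality. The two matrices have equal rank, so their null spaces coincide.

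Suppose the lemma fails. Along a subsequence, there are then $\theta_n\in\Theta$ and unit vectors $v_n\to v=(v_1,v_2')'$ with $\bar S_n(\theta_n)v_n\to0$. Since $\bar S_n$ is bounded, $\bar S_n(\theta_n)v\to0$ as well.

The lower block of (11) gives $Q_{H\tilde X}v=0$. Hence $\|\bar Zv\|=o(\sqrt n)$, and so $\bar Z'A^*\bar Zv/n\to0$. The first row now gives $\kappa_n(\lambda_n)v_1\to0$, so $v_1=0$. Then $\|I^*Xv_2\|=\|\bar Zv\|=o(\sqrt n)$, so $v_2=0$ by Assumption 4(i). This contradicts $\|v\|=1$. ∎

*Proof of the theorem.* With probability approaching one, the eigenvalues of $\Xi_n$ lie in $[c,C]$, and then the minimizing property of $\hat\theta$ gives $\|h_n(\hat\theta)\|\le C\|h_n(\theta_0)\|$. Lemma B.1, (10), and (9) yield, with probability approaching one,

$$c\|\hat\delta\|\le\|S_n(\hat\theta)\hat\delta\|=\|h_n(\hat\theta)-h_n(\theta_0)\|\le C\|h_n(\theta_0)\|=O_p(n^{-1/2}).\qquad∎$$

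### B.2 Proof of Theorem 2.2: Asymptotic Normality

*Proof.* By (11), $D_n=\bar S_n(\theta_0)$. Thus $\bar D$ has full column rank by Lemma B.1, and $\bar D_{11}=-\lim\kappa_n(\lambda_0)<0$.

The Jacobian $\nabla h_n(\theta)$ is the matrix $S_n(\theta)$ in (9) with $\delta$ replaced by $2\delta$. Since $Z'A^*Z/n=O_p(1)$ and $\hat\delta\xrightarrow{p}0$, both $S_n(\hat\theta)$ and $\nabla h_n(\hat\theta)$ equal $S_n(\theta_0)+o_p(1)=\bar D+o_p(1)$.

With probability approaching one, $\hat\theta$ is interior and satisfies the first-order condition

$$\nabla h_n(\hat\theta)'\,\Xi_n\big[h_n(\theta_0)+S_n(\hat\theta)\hat\delta\big]=0.$$

Consequently,

$$\sqrt n\,\hat\delta=-(\bar D'\bar\Xi\bar D)^{-1}\bar D'\bar\Xi\,\sqrt nh_n(\theta_0)+o_p(1),$$

and Lemma A.2 gives the remaining claims. ∎

### B.3 Proof of Theorem 2.3

#### B.3.1 Preliminary Lemmas

Let $\tilde\varsigma=P(\epsilon^*\odot\epsilon^*)$ and $\eta=\epsilon\odot\epsilon$. Fix an urn of size $N$ and suppress its index. With $s=\sum_k\epsilon_k$, expanding the squares in $\tilde\varsigma_j$ gives

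$$(N-2)\tilde\varsigma_j=N\epsilon_j^2-2s\epsilon_j+\frac{s^2-\sum_k\epsilon_k^2}{N-1}.$$

In terms of $u_j=\epsilon_j\sum_{k\ne j}\epsilon_k$, this says

$$\tilde\varsigma_j=\eta_j+z_j,\qquad z_j=\frac1{N-2}\Big(\frac{\sum_ku_k}{N-1}-2u_j\Big).\tag{12}$$

Equivalently,

$$\tilde\varsigma=\eta-\frac2{N-2}\sum_{j<k}\epsilon_j\epsilon_k\,w_{jk},\qquad w_{jk}=e_j+e_k-\frac{\mathbf 1}{N-1}.\tag{13}$$

**Lemma B.2.** *$\operatorname{E}\tilde\varsigma=\varsigma$ and $\operatorname{E}(\tilde\varsigma'A^\dagger\tilde\varsigma)=\operatorname{tr}(A^*\Omega A^*\Omega)$.*

*Proof.* It suffices to treat one urn, where the first claim is immediate from (13).

Let $M$ be symmetric with zero diagonal and row sums $\rho_j$. Let $\mathcal T(M)$ have zero diagonal and off-diagonal entries $\rho_j+\rho_k-\sum_l\rho_l/[2(N-1)]$. Then

$$w_{jk}'Mw_{jk}=2M_{jk}-\frac{2}{N-1}\mathcal T(M)_{jk}.$$

The products $\epsilon_j\epsilon_k$ in (13) are orthogonal to each other and to every $\eta_i$. Hence

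$$\operatorname{E}(\tilde\varsigma'M\tilde\varsigma)=\varsigma'M\varsigma+\frac4{(N-2)^2}\sum_{j<k}\sigma_j^2\sigma_k^2\,w_{jk}'Mw_{jk}=\frac{\varsigma'F(M)\varsigma}{(N-2)^2},$$

where $F$ is the linear map $F(M)=aM-4\mathcal T(M)/(N-1)$.

It remains to evaluate $F$ at (3). By (5), the row sums of $K$ are $d_j$. Those of $T$ are $(N-2)d_j+\tau/2$, and those of $J-I$ are $N-1$. Therefore

$$\begin{aligned}
\mathcal T(K)&=T,& F(K)&=aK-\frac{4}{N-1}T,\\
\mathcal T(T)&=(N-2)T+\frac{(3N-4)\tau}{4(N-1)}(J-I),\quad& F(T)&=\frac b{N-1}T-\frac{(3N-4)\tau}{(N-1)^2}(J-I),\\
\mathcal T(J-I)&=\frac{3N-4}2(J-I),& F(J-I)&=\frac{N(N-2)(N-3)}{N-1}(J-I).
\end{aligned}$$

So $F$ sends the matrix in braces in (3) to $bT/(N-1)$, and the matrix in square brackets to $aK$. Thus $F(A^\dagger)=(N-2)^2K$. Finally, $\varsigma'K\varsigma=\operatorname{tr}(A^*\Omega A^*\Omega)$. ∎

**Lemma B.3.** *Let $\phi(x)=x'Mx+f'x$, where $M=\operatorname{diag}_r\{M_r\}$ is symmetric and UBRC with zero diagonal, and $f$ is UB. Then $[\phi(\hat\varsigma)-\operatorname{E}\phi(\tilde\varsigma)]/n\xrightarrow{p}0$.*

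*Proof.* Let $\phi_r$ be the contribution of urn $r$ to $\phi$, and write $N=n_r$. By independence,

$$\operatorname{E}u_j^4=\operatorname{E}\epsilon_j^4\cdot\operatorname{E}\Big(\sum_{k\ne j}\epsilon_k\Big)^4\le CN^2.$$

So (12) gives $\|z_j\|_4\le CN^{-1/2}$, and both $\|\eta_j\|_2$ and $\|\tilde\varsigma_j\|_2$ are bounded. By Hölder's inequality, $\tilde\varsigma_j\tilde\varsigma_k-\eta_j\eta_k=\tilde\varsigma_jz_k+z_j\eta_k$ has $L^{4/3}$ norm at most $CN^{-1/2}$. The absolute coefficients of $\phi_r$ sum to at most $CN$, so

$$\|\phi_r(\tilde\varsigma)-\phi_r(\eta)\|_{4/3}\le C\sqrt N.$$

With $x=\eta_r-\varsigma_r$, formula (8) gives

$$\|\phi_r(\eta)-\phi_r(\varsigma)\|_2=\|x'M_rx+(2M_r\varsigma_r+f_r)'x\|_2\le C\sqrt N.$$

Thus $\phi_r(\tilde\varsigma)$ lies within $C\sqrt{n_r}$ of a constant in $L^{4/3}$, and hence within twice that distance of its mean. Since urns are independent, the von Bahr–Esseen inequality yields

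$$\operatorname{E}\big|\phi(\tilde\varsigma)-\operatorname{E}\phi(\tilde\varsigma)\big|^{4/3}\le C\sum_rn_r^{2/3}\le Cn=o(n^{4/3}).$$

It remains to pass from $\tilde\varsigma$ to $\hat\varsigma$. Let $Z_i$ be row $i$ of $Z$. By (7) and the boundedness of $\Theta$,

$$|\epsilon_i^*(\hat\theta)^2-\epsilon_i^{*2}|\le C\|\hat\delta\|\,(\epsilon_i^{*2}+\|Z_i\|^2).$$

The last factor has bounded second moment, and $\|P\|\le C$. Hence $\|\hat\varsigma-\tilde\varsigma\|=\|\hat\delta\|\,O_p(\sqrt n)=O_p(1)$ by Theorem 2.1. Since $\operatorname{E}\|\tilde\varsigma\|^2\le Cn$, both $\|\tilde\varsigma\|$ and $\|\hat\varsigma\|$ are $O_p(\sqrt n)$. Therefore

$$\phi(\hat\varsigma)-\phi(\tilde\varsigma)=[M(\hat\varsigma+\tilde\varsigma)+f]'(\hat\varsigma-\tilde\varsigma)=O_p(\sqrt n).\qquad∎$$

#### B.3.2 Proof of the Theorem

*Proof.* In (3), $K_r$ is nonnegative with row sums $d_j<1$. The matrix in braces has bounded entries, because $\tau\le N$ and $N\ge4$, and its coefficient satisfies $4/b\le C/N$. So $A^\dagger$ is UBRC, and it is symmetric with zero diagonal. Lemmas B.2 and B.3 with $M=A^\dagger$ and $f=0$ give

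$$\frac1n\big[\hat\varsigma'A^\dagger\hat\varsigma-\operatorname{tr}(A^*\Omega A^*\Omega)\big]\xrightarrow{p}0.$$

With $M=0$, they give $f'(\hat\varsigma-\varsigma)/n\xrightarrow{p}0$ for every UB $f$. This covers $\operatorname{tr}(A^*B(\hat\Omega-\Omega))/n$ and each entry of $H^{*\prime}(\hat\Omega-\Omega)H^*/n$. In particular, $\hat V-V_n\xrightarrow{p}0$.

Next, $B(\hat\lambda)-B=(\hat\lambda-\lambda_0)B(\hat\lambda)B$ has absolute row sums at most $C\|\hat\delta\|$. Replacing $B(\hat\lambda)$ and $\hat\beta$ by $B$ and $\beta_0$ in $\hat D$, while keeping $\hat\Omega$, therefore changes $\hat D$ by at most

$$C\|\hat\delta\|\Big(1+\frac1n\sum_i|\hat\varsigma_i|\Big)\le C\|\hat\delta\|\big(1+n^{-1/2}\|\hat\varsigma\|\big)=o_p(1).$$

Hence $\hat D-D_n\xrightarrow{p}0$. It follows that $\hat V\xrightarrow{p}\bar V$ and $\hat D\xrightarrow{p}\bar D$. Since $\bar D'\bar\Xi\bar D$ is nonsingular, $\hat\Sigma_\theta\xrightarrow{p}\Sigma_\theta$ by continuity. ∎
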